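# ACTION-COORDINATES FROM LOCAL INVERSES: A SHORT PROOF OF THE REVERSIBILITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system is easy to steer in coordinates where every action is a translation. Schmähling, Wolf and Windisch (2026) show that a fully actuated system has such coordinates exactly when its actions compose additively. Their proof passes through flows, Lie brackets and an integrability condition. We give a proof in two paragraphs that uses the inverse function theorem once and takes no further derivative. In one direction, the local inverses of the dynamics agree up to constants and glue to a chart. In the other, the outcome of two actions and the outcome of their sum are joined by a path inside a discrete set. The same argument covers dynamics that are merely continuous.

## 1 INTRODUCTION

Action-coordinate world models replace the search of a planner by a linear solve in a learned latent space (Schmähling et al., 2026). This presupposes that a latent space in which actions act by translation exists. The result that settles this question, Theorem 1 of that work, equates existence with *reversibility*: two consecutive actions have the effect of their sum. Both properties are identities between values of maps, and neither mentions a derivative. The known proof converts both into differential equations and then integrates them again.

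We ask whether this conversion is needed, and find that it is not. Near a position $s$, every position can be labeled by the small action that leads there from $s$. Under reversibility, these labels are already action-coordinates near $s$, and it remains only to align their origins. Conversely, the same labels show that the level sets of any full chart are discrete, which forces reversibility.

Section 2 states the theorem under its original hypotheses, isolates the one consequence of full actuation that we use, and extends the result to continuous dynamics. Section A contains the complete proofs. The proof of the theorem relies on no statement of Schmähling et al. (2026), and its only auxiliary lemma is a textbook fact that we prove as well.

### 1.1 Problem formulation

We work in the setting of Schmähling et al. (2026). Positions range over an open, simply connected set $\mathcal P\subseteq\mathbb R^m$, which in particular is path connected. Actions range over a compact, convex, symmetric neighborhood $\mathcal A$ of $0\in\mathbb R^d$. A *dynamics* is a smooth map $f\colon\mathcal P\times\mathcal A\to\mathcal P$. It is assumed to be *driftless*, meaning that $f(s,a)=s$ exactly for $a=0$, and *reachable*, meaning that finitely many actions lead from any position to any other. We call $f$ *fully actuated* if $m=d$ and the matrix $J(s):=D_af(s,0)$ is invertible at each $s\in\mathcal P$.

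The original formulation lets $f$ depend on a context $W$. All notions below apply to one context at a time, so we suppress $W$.

### 1.2 Related work

The only earlier proof of the full equivalence that we know is that of Schmähling et al. (2026). It shows that a reversible dynamics is generated by flows (their Proposition 7), passes from commuting flows to vanishing Lie brackets, converts these by an index computation into closedness of the rows of $J^{-1}$, and applies the Poincaré lemma (their Proposition 8). For the converse, it proves that charts are smooth (their Proposition 4), differentiates the chart equation in both arguments, and invokes uniqueness for an initial value problem. We keep the local inverse of $f(s,\cdot)$ that appears in the proof of their Proposition 4, and the topological half of the Poincaré lemma. The flows, brackets, second derivatives and differential equations all drop out.

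A shorter classical route to the existence half is the group-theoretic lemma behind the Liouville–Arnold theorem (Arnold, 1989, §49; see Fiorani et al., 2002, for the non-compact case). Adapted to our setting, it extends $f$ from $\mathcal A$ to an action of the group $\mathbb R^d$, verifies that the extension is well defined and additive, shows that a stabilizer $\Gamma$ is discrete, and identifies $\mathcal P$ with $\mathbb R^d/\Gamma$. Covering space theory or the classification of discrete subgroups then gives $\Gamma=0$, and the chart is the inverse of the orbit map. We construct the chart itself, and so need no group action, stabilizer or quotient. The classical route also does not address the converse, where the given chart is assumed neither injective nor continuous.

In the theory of functional equations, reversibility is the *translation equation*, here restricted to $\mathcal A$. Its solutions of the form $g^{-1}(g(s)+a)$ have a long history (Aczél, 1966; Aczél et al., 1991). Our tools are old too. Lemma 1 is the monodromy principle, with the usual proof by primitives along paths (Cartan, 1963, Chapter II). Gluing local charts that differ by translations is the simplest case of a developing map (Thurston, 1997, §3.4). That a path in a discrete fiber cannot move is familiar from uniqueness of lifts (Hatcher, 2002, §1.3). Our contribution is the observation that these facts apply to $f$ directly, through equations 3 and 5 below.

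## 2 ACTION-COORDINATE SYSTEMS

This section states the results and explains the idea behind them. The proofs are deferred to Section A.

### 2.1 Definitions and main result

Both definitions and the theorem are due to Schmähling et al. (2026).

**Definition 1** (Full action-coordinates). A *full action-coordinate system* $(g,B)$ consists of a map $g\colon\mathcal P\to\mathbb R^d$, the *chart*, and an invertible matrix $B\in\mathbb R^{d\times d}$, the *gain*, such that

$$g(f(s,a))=g(s)+Ba\qquad\text{for } s\in\mathcal P,\ a\in\mathcal A. \tag{1}$$

No regularity and no injectivity are required of $g$.

**Definition 2** (Reversibility). We call $f$ *reversible* if

$$f(f(s,a),b)=f(s,a+b)\qquad\text{whenever } s\in\mathcal P \text{ and } a,\ b,\ a+b\in\mathcal A. \tag{2}$$

**Theorem 1** (Reversibility). *Let $f$ be fully actuated. Then $f$ has a full action-coordinate system if and only if $f$ is reversible.*

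### 2.2 Local inverses

Since $f(s,0)=s$ and $J(s)$ is invertible, the inverse function theorem gives the following property.

> **(L)** For every $s\in\mathcal P$, the map $f(s,\cdot)$ is a homeomorphism from an open neighborhood $V_s\subseteq\mathcal A$ of $0$ in $\mathbb R^d$ onto an open neighborhood $U_s\subseteq\mathcal P$ of $s$.

We write $g_s\colon U_s\to V_s$ for the inverse, so that $g_s(f(s,a))=a$ for $a\in V_s$.

Intuitively, $g_s$ is an odometer that is set to zero at $s$ and records the net action spent since. Under reversibility, a small action $b$ advances every odometer by $b$, so any two of them differ only in their zero. On a simply connected space, they combine into a single odometer, which is the chart. Conversely, if a chart exists, no continuous motion can keep its value fixed. Splitting a fixed total action into two steps and varying the split is such a motion, so the outcome cannot depend on the split.

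Smoothness enters this argument only through (L) and the continuity of $f$. It can therefore be dropped, together with the condition on $J$.

**Corollary 1** (Continuous dynamics). *Let $m=d$, and let $f\colon\mathcal P\times\mathcal A\to\mathcal P$ be continuous and driftless. Then $f$ has a full action-coordinate system if and only if $f$ is reversible.*

Neither simple connectivity (Example 1) nor the condition $m=d$ (Example 2) can be omitted.

## 3 CONCLUSION AND LIMITATIONS

The equivalence of reversibility and full action-coordinates follows from local invertibility and connectedness. Our proof gives the theorem as originally stated, with the gain $B=I$ in the existence half. Unlike the route through group actions, it does not also show that the chart is bijective, which the theorem does not assert. It does not treat charts of lower rank, and it does not replace the bracket criterion of Schmähling et al. (2026, Proposition 8), which is the relevant test when only $J$ is given.

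## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been verified by a proof assistant.

## A MATHEMATICAL DETAILS FOR SECTION 2

### A.1 Gluing

The following standard lemma does not involve the dynamics. It is the only place where simple connectivity is used.

**Lemma 1** (Gluing). *Let $(U_i)$ be an open cover of $\mathcal P$, and let $g_i\colon U_i\to\mathbb R^d$ be maps such that each $g_i-g_j$ is locally constant on $U_i\cap U_j$. Then there is a map $g\colon\mathcal P\to\mathbb R^d$ such that each $g-g_i$ is locally constant on $U_i$.*

*Proof.* Define the *increment* of a path from $x$ to $y$ inside some $U_i$ as $g_i(y)-g_i(x)$. It does not depend on $i$, because a locally constant map is constant along a path. By compactness, an arbitrary path splits into finitely many such pieces, and we add their increments. Refining a splitting leaves the sum unchanged, so the sum depends on the path alone.

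By simple connectivity, every loop is the boundary of a continuous map from a square to $\mathcal P$. Cut the square into a grid so fine that each cell is mapped into some $U_i$. The boundary of each cell has increment zero and the inner edges cancel, so the loop has increment zero. We may thus define $g(x)$ as the increment of any path from a fixed base point to $x$. If $x$ and $y$ lie in a ball contained in $U_i$, appending the segment from $x$ to $y$ gives $g(y)-g(x)=g_i(y)-g_i(x)$. □

### A.2 Proofs

Below, "for small $b$" means for all $b$ in some neighborhood of $0$ contained in $\mathcal A$, which may depend on the points involved. By (L), the corresponding positions $f(x,b)$ fill a neighborhood of $x$.

*Proof of Theorem 1.* Let $f$ be reversible. For $x=f(s,a)$ with $a\in V_s$ and for small $b$, we have $a+b\in V_s$ and hence

$$g_s(f(x,b))=g_s(f(s,a+b))=g_s(x)+b. \tag{3}$$

So for $x\in U_s\cap U_{s'}$, the difference $g_s-g_{s'}$ has the same value at $f(x,b)$ as at $x$, which makes it locally constant. Lemma 1 gives a map $g\colon\mathcal P\to\mathbb R^d$ that locally differs from each $g_s$ by a constant, and which therefore satisfies $g(f(x,b))=g(x)+b$ for every $x\in\mathcal P$ and small $b$. Now fix $s\in\mathcal P$. For every $a\in\mathcal A$ and small $b$ with $a+b\in\mathcal A$, reversibility gives

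$$g(f(s,a+b))=g\big(f(f(s,a),b)\big)=g(f(s,a))+b. \tag{4}$$

Thus $a\mapsto g(f(s,a))-a$ is locally constant on the convex set $\mathcal A$, and so equals its value $g(s)$ at $a=0$. This is equation 1 with $B=I$.

Conversely, let $(g,B)$ be a full action-coordinate system. As $B$ is invertible, $g(f(x,c))=g(x)$ holds only for $c=0$. Each $x$ is therefore the only point of its level set in $U_x$, so the level sets of $g$ are discrete. Given $s\in\mathcal P$ and $a,b,a+b\in\mathcal A$, consider the continuous path

$$\gamma(t):=f\big(f(s,ta),\,(1-t)a+b\big),\qquad t\in[0,1]. \tag{5}$$

Its two actions, $ta$ and $(1-t)(a+b)+tb$, lie in $\mathcal A$ by convexity. Applying equation 1 twice gives $g(\gamma(t))=g(s)+B(a+b)$ for all $t$. A path in a discrete set is constant, so $f(s,a+b)=\gamma(0)=\gamma(1)=f(f(s,a),b)$. □

*Proof of Corollary 1.* The preceding proof uses only that $f$ is continuous, that $f(s,0)=s$, and (L). It thus suffices to derive (L) from either side of the equivalence. Invariance of domain states that a continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ is a homeomorphism onto an open set (Hatcher, 2002, Theorem 2B.3). So we only need $f(s,\cdot)$ to be injective on $V_s:=\tfrac12\operatorname{int}\mathcal A$.

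Let $x=f(s,a)=f(s,a')$ with $a,a'\in V_s$. If $(g,B)$ is a full system, then $Ba=Ba'$ and so $a=a'$. If $f$ is reversible, note that $a'-a\in\mathcal A$ by symmetry and convexity. Equation 2 gives $f(x,a'-a)=f(s,a')=x$, and driftlessness yields $a=a'$. □

### A.3 Remarks

**Remark 1** (Regularity of the chart). Avoiding derivatives costs no regularity. Near $s$, the chart constructed above equals $g(s)+g_s$. For a smooth, fully actuated $f$, it is therefore smooth with $Dg(s)=J(s)^{-1}$. Up to an additive constant, it is the chart that Schmähling et al. (2026) obtain for $B=I$.

**Remark 2** (Unused hypotheses). The proof of Theorem 1 needs neither reachability nor the compactness or symmetry of $\mathcal A$, and it uses driftlessness only through $f(s,0)=s$. Its converse half holds on every open set $\mathcal P$.

### A.4 Examples

**Example 1** (Gluing fails around a hole). Take the log-polar dynamics of Schmähling et al. (2026, Figure 3a), $f(s,a)=e^{a_1+ia_2}s$, on $\mathbb C\setminus\{0\}$ with $\mathcal A=[-1,1]^2$. It is driftless, reversible and fully actuated. Eight repetitions of the action $(0,\pi/4)$ return every position to itself, so equation 1 would force $B(0,2\pi)^\top=0$. Hence no full system exists. The local inverses are branches of $x\mapsto\log(x/s)$, and they do not glue.

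**Example 2** (Level sets that are not discrete). Schmähling et al. (2026, Example 7) consider

$$f(s,a)=(s_1+a_1,\ s_2+a_2,\ s_3+s_1a_2-s_2a_1)$$

on $\mathcal P=\mathbb R^3$ with $\mathcal A=[-1,1]^2$. It has the full system $g(s)=(s_1,s_2)$, $B=I$, whose level sets are lines. The path of equation 5 is $\gamma(t)=f(s,a+b)+t\,(a_1b_2-a_2b_1)\,e_3$. For linearly independent $a$ and $b$ it moves along one of these lines, so $f$ is not reversible.
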